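# Oracle bounds and the exact trade-off between size and risk for dyadic tree estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of class probabilities by dyadic decision trees under the minus-log loss. Blanchard, Schäfer and Rozenholc proved an oracle inequality for this problem with an extra factor $\log n$, and asked whether that factor can be reduced. We show that the answer depends on the size of the estimator. An average of $N\ge2$ trees satisfies an oracle inequality with leading constant one, in which the factor disappears from the dimension term and becomes $1+\log n/\log N$ in the selection term. We then determine, in every input dimension, the minimax rate for estimators allowed $N$ times as many cells as the oracle tree. The averages can be computed exactly by dynamic programming.

## 1 General setup

### 1.1 Introduction

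Consider a sample of size $n$ from a problem with $t$ classes and $d$ features. Theorem 3 of Blanchard, Schäfer and Rozenholc [1] bounds the Kullback-Leibler (K-L) risk of a penalized dyadic tree. The bound is a multiple, larger than one, of the risk of any tree with $D$ leaves, plus a remainder of order $D(t+\log d)\log n/n$. Their discussion leaves open whether the logarithm is needed.

We prove that, for estimators built from at most $ND$ cells, the best possible remainder has order

$$\frac Dn\left[t+\log d+\frac{\log n}{\log N}\,\log\Big(2+\frac d{\log N}\Big)\right],\tag{1}$$

in the range of parameters given in Theorem 3 below. The upper bound has leading constant one and holds for every distribution. The lower bound covers trees, forests and all nonnegative combinations of axis-parallel boxes. For fixed $t$ and $d$, the logarithm can therefore be removed if and only if the estimator may exceed the size of the oracle by a power of $n$.

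Section 2 states the results, section 3 gives the algorithm, and the appendix contains the proofs.

### 1.2 Related work and novelty of the approach

Two ends of this trade-off have been studied.

Without a size constraint, one can use the progressive mixture rule of Barron, Catoni and Yang (see [3, 4]), which Blanchard [5] applied to trees. Run on add-one histograms fitted on a separate sample, it has leading constant one and no factor $\log n$ in expectation, but it mixes all the models. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [6] obtain deviation bounds for such mixtures, and our update (3) is a tempered form of their midpoint device. Optimal deviations are known for a discrete distribution [7], a fixed partition [8] and a well-specified finite dictionary [9]. The last paper also observes that selecting a single element can fail.

At the other end, two elements suffice for optimal aggregation under bounded losses with curvature [11, 12, 13]. Closest to our method, Saad and Blanchard [13] average two independent draws from exponential weights. Their constant grows at least linearly with the range of the loss, which is of order $\log n$ here. For empirically optimal trees, see also the journal version [2] of [1], and [10] for the square and 0-1 losses.

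To our knowledge, the dependence on $N$ between these two ends is new, in both the upper and the lower bound. Three arguments produce it.

- A reverse Jensen inequality (Lemma 2) shows that $N$ draws are as good as a full mixture at inverse temperature of order $\log N/\log n$. The same Jensen gap is studied asymptotically in variational inference [14].
- Grouping trees by a coarse skeleton gives the exact dependence on $d$.
- A geometric construction limits how many unobserved points a single box can cover. Hiding a small atom is a known device for K-L lower bounds [7, Lemma 1]. What we add is its interaction with the size of the estimator.

### 1.3 Goals

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{1,\dots,t\}$ with $t\ge2$. We observe $n\ge3$ independent copies of $Z=(X,Y)\sim P$. The target is the conditional probability distribution (cpd) $f^*(x,y)=P(Y=y\mid X=x)$. Estimators may be randomized, and probabilities and expectations include this randomization.

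### 1.4 Bin models, dyadic trees and size

A model $m$ specifies a finite measurable partition $\mathcal B_m$ of $\mathcal X$ into $|m|$ bins. We write $\mathcal F_m$ for the cpds that are constant in $x$ on each bin. A *dyadic tree* starts from $\mathcal X$ and recursively halves cells along freely chosen axes. Its leaves are its bins, and the depth of a cell is the number of cuts leading to it.

A *box* is any product of intervals. Let $\mathcal S(S)$ be the set of cpds of the form

$$f(x,y)=\sum_{b\in\mathcal B}a_{b,y}\,\mathbb I_{\{x\in b\}},\qquad a_{b,y}\ge0,$$

where $\mathcal B$ is a family of at most $S$ boxes, possibly overlapping. An average of $N$ trees with at most $D$ leaves each belongs to $\mathcal S(ND)$.

### 1.5 Loss function

For a nonnegative function $f$ on $\mathcal X\times\mathcal Y$, put

$$KL(f)=E_P\log\frac{f^*(Z)}{f(Z)},\qquad KL(\mathcal F_m)=\inf_{f\in\mathcal F_m}KL(f).$$

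We have $KL(f)\ge0$ whenever $\sum_yf(x,y)\le1$ for all $x$. The letters $C,c$ and the symbol $\lesssim$ refer to universal positive constants. For a distribution $\pi$ on models, $\pi[\cdot]$ denotes the average under $\pi$.

## 2 Theoretical results for averages of bin estimators

### 2.1 Fixed model $m$

Split the sample into three blocks of size $\nu=\lfloor n/3\rfloor$, and set $L=\log(\nu+t)>1$. Let $n_{b,y}$ count the points of the first block in $b\times\{y\}$, and let $n_b=\sum_yn_{b,y}$. The add-one histogram is

$$\widehat f_m(x,y)=\theta_{b,y}:=\frac{n_{b,y}+1}{n_b+t}\qquad(x\in b\in\mathcal B_m).$$

Its values lie in $[e^{-L},1]$. The following facts are known [3, 7, 8].

**Lemma 1.** *We have $E\,KL(\widehat f_m)\le KL(\mathcal F_m)+t|m|/\nu$. For $\delta\le1/2$, with probability at least $1-\delta$,*

$$KL(\widehat f_m)\le KL(\mathcal F_m)+C\,\frac{t|m|+L\log(1/\delta)}\nu .$$

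*Proof.* By the chain rule, $KL(\widehat f_m)-KL(\mathcal F_m)$ is at most the K-L loss of the add-one estimator of the joint law of the bin and the label. This law has an alphabet of size $k=t|m|$, so the loss has mean at most $k/\nu$ [7, (5)].

By [7, Theorem 1], if $\nu\ge12$ and $e^{-\nu/6}<\delta'<e^{-2}$, the loss exceeds $110000\,(k+\log(1/\delta')\log\log(1/\delta'))/\nu$ with probability at most $4\delta'$. Take $\delta'=\delta/4$. In this range $\log\log(1/\delta')\le L$. Outside it, the claim follows from $KL(\widehat f_m)\le L$. □

### 2.2 Drawing models from penalized weights

Let $\mathcal M$ be a countable family of models with weights satisfying $\sum_me^{-x_m}\le1$. For $\gamma\in(0,1]$, define

$$\operatorname{pen}(m)=\frac{t|m|+x_m/\gamma}\nu,\qquad\pi_1(m)\propto e^{-2\gamma\nu\operatorname{pen}(m)}.\tag{2}$$

Let $Z_1,\dots,Z_\nu$ be the second block, and set recursively

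$$g_i=\big(\pi_i[\widehat f_m^{\,\gamma}]\big)^{1/\gamma},\qquad\pi_{i+1}(m)=\frac{\pi_i(m)}2\left(1+\frac{\widehat f_m(Z_i)^\gamma}{g_i(Z_i)^\gamma}\right).\tag{3}$$

Each $\pi_i$ is a probability distribution. Put $\bar\pi=\nu^{-1}\sum_{i\le\nu}\pi_i$ and $g=(\bar\pi[\widehat f_m^{\,\gamma}])^{1/\gamma}$. The *forest* is

$$\widehat F=\frac1N\sum_{k=1}^N\widehat f_{\widehat m_k},\qquad\widehat m_1,\dots,\widehat m_N\text{ drawn independently from }\bar\pi .$$

For $N\ge2$ we use

$$\gamma=\gamma_N:=\min\Big(\frac16,\frac{\log N}{12L}\Big)\ \ge\ \frac1{18L}.$$

The third block is needed only for deviation bounds. Draw $\nu$ independent forests $\widehat F_1,\dots,\widehat F_\nu$. Put $\zeta_r=\log(g/\widehat F_r)$, $\lambda=1/(108L)$ and

$$V_r=\sum_{z\text{ in the third block}}\big(\lambda\zeta_r(z)+\lambda^2\zeta_r(z)^2\big).$$

The *validated forest* $\widehat F^{\rm val}$ is the forest $\widehat F_r$ that minimizes $V_r+2\log r$.

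### 2.3 Oracle inequalities for the forests

**Expected risk.**

**Theorem 1.** *Let $N\ge2$ and $\gamma=\gamma_N$, so that*

$$\operatorname{pen}(m)=\frac1\nu\Big[t|m|+6x_m\max\Big(1,\frac{2L}{\log N}\Big)\Big].$$

*For every $P$,*

$$E\,KL(\widehat F)\le\inf_{m\in\mathcal M}\big(KL(\mathcal F_m)+5\operatorname{pen}(m)\big),\tag{4}$$

$$E\operatorname{pen}(\widehat m_1)\le\inf_{m\in\mathcal M}\big(KL(\mathcal F_m)+7\operatorname{pen}(m)\big).\tag{5}$$

*For $N=1$, take $\gamma=\epsilon/(L+2)$ in (2) and (3), with $0<\epsilon<1$. Then (5) holds, and (4) holds with its right-hand side divided by $1-\epsilon$.*

Inequality (5) controls the size of the models drawn. Even for a single model, the logarithm now multiplies only $x_m$, whereas in [1] it also multiplies $t|m|$.

**Deviations.**

**Theorem 2.** *Let $N\ge2$ and $\gamma=\gamma_N$. For every $P$ and $\delta\le1/2$, with probability at least $1-\delta$,*

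$$KL(\widehat F^{\rm val})\le\inf_{m\in\mathcal M}\big(KL(\mathcal F_m)+C\operatorname{pen}(m)\big)+C\,\frac{L\log(1/\delta)}n .$$

The estimator does not depend on $\delta$.

**Application to dyadic decision trees.**

**Corollary 1.** *For any family of dyadic trees, Theorems 1 and 2 hold with $x_m=|m|\log(8d)$.*

*Proof.* As in [1], a Catalan count gives at most $(4d)^{D-1}$ trees with $D$ leaves. Moreover $\sum_{D\ge1}(4d)^{D-1}(8d)^{-D}\le1$. □

### 2.4 The minimax rate under a size constraint

Let $\Delta(f)=KL(f)-\min_{|m|\le D}KL(\mathcal F_m)$, where the minimum is over dyadic trees. Define

$$\kappa(N)=\frac{\log N}{\log(2+d/\log N)},\qquad\psi=\frac Dn\Big(t+\log d+\frac{\log n}{\kappa(N)}\Big),$$

so that $\psi$ is the rate (1). When $\kappa(N)\ge1$, it is, up to constants, the depth down to which there are $N$ dyadic cells.

**Theorem 3.** *Fix $\eta\in(0,1)$. Assume that $N\ge2$, $D\ge256(1+\kappa(N))$ and $D(t+\log d)\le n^{1-\eta}$. Put $\psi_\delta=\psi+\log n\,\log(1/\delta)/n$.*

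*(i) There is an estimator in $\mathcal S(ND)$ such that $E\Delta\le C\psi$ for all $P$. There is also one such that $\Delta\le C\psi_\delta$ with probability at least $1-\delta$, for all $P$ and all $\delta\le1/2$.*

*(ii) For every estimator in $\mathcal S(ND)$, there is a distribution $P$ whose cpd is a dyadic tree with at most $D$ leaves and for which $E\Delta\ge c_\eta\psi$. If $\delta\le1/8$ and $4(ND)^2\log(1/\delta)\le n^{1-\eta}$, there is also such a $P$ for which $\Delta\ge c_\eta\psi_\delta$ with probability greater than $\delta$.*

*Here $c_\eta>0$ depends only on $\eta$.*

When $d$ is fixed, or when $d\ge\log^2N$, the penalty of a tree with $D$ leaves has order $\psi$. In both cases the forests of section 2.2, restricted to trees with at most $D$ leaves, are optimal. The remaining dimensions use the two-stage estimator of section A.3.

## 3 Implementation of the estimator

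**Principle.** As in [1], we allow at most $k_{max}$ cuts per axis along any branch, so that each point lies in $(k_{max}+1)^d$ cells. We replace the minimum in the recursion of [1] by a sum, as is done in context-tree weighting [15] and for optional Pólya trees [16].

With the weights of Corollary 1,

$$\pi_i(m)\propto\prod_{b\in\mathcal B_m}\omega(b).$$

Initially $\omega(b)=e^{-2\gamma t}(8d)^{-2}$. Step $i$ multiplies $\omega(b)$ by $\frac12\big(1+\theta_{b,Y_i}^\gamma/g_i(Z_i)^\gamma\big)$ for the cells containing $X_i$. The total weight $Q(b)$ of the trees rooted at $b$ satisfies

$$Q(b)=\omega(b)+\sum_kQ(b_\ell^k)\,Q(b_r^k),\tag{6}$$

where $k$ runs over the admissible axes and $b^k_\ell,b^k_r$ are the two halves of $b$. Let $Q^{x,y}$ solve (6) with $\omega(b)$ replaced by $\omega(b)\theta_{b,y}^\gamma$ for the cells containing $x$. Then $g_i(x,y)^\gamma=Q^{x,y}(\mathcal X)/Q(\mathcal X)$.

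**Dictionary-based approach.** If a cell has never been updated, $Q(b)$ depends only on its number of cuts along each axis. It suffices to tabulate these values and to store the occupied cells.

1. Store the counts of the first block and tabulate the initial values of $Q$. Draw $N$ independent uniform times in $\{1,\dots,\nu\}$.
2. For $i=1,\dots,\nu$:
   - For each drawn time equal to $i$, grow a tree from the root. At a cell $b$, stop with probability $\omega(b)/Q(b)$, or cut along $k$ with probability $Q(b_\ell^k)Q(b_r^k)/Q(b)$.
   - Compute $g_i(Z_i)$. Then update $\omega$ and $Q$ on the cells containing $X_i$, deepest first.

**Proposition 1.** *This procedure draws $\widehat F$ exactly, using $\mathcal O(nd(k_{max}+1)^d+d\Sigma)$ real-number and dictionary operations, where $\Sigma$ is the total number of leaves drawn. The validated forest requires $\mathcal O(n^2d(k_{max}+1)^d+nd\Sigma)$ operations.*

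*Proof.* The probabilities used to grow a tree $m$ telescope to $\prod_{b\in\mathcal B_m}\omega(b)/Q(\mathcal X)=\pi_i(m)$. Each update, and each evaluation of $g_i$, applies (6) to $(k_{max}+1)^d$ cells at cost $\mathcal O(d)$ per cell. For the validated forest, draw $\nu N$ times, and evaluate every $g_i$ and every drawn tree on the third block. □

## 4 Discussion and future directions

The question raised in [1] has a negative answer for the estimator of that paper. Take $d=1$, and let $Z=(3/4,2)$ with probability $1/(2n)$ and $Z=(1/4,1)$ otherwise. A tree with two leaves is exact. With probability at least $1/2$, all observed labels agree, and a penalty increasing in $|m|$ selects the root. The loss is then at least $\log(2n)/(2n)$. Theorem 3 shows that the obstruction applies to every estimator of comparable size, and measures how fast it fades as the size grows.

For $d=1$, an average of $N$ dyadic trees with $D$ leaves is itself a dyadic tree with at most $ND$ leaves. Thus (1) is also the exact rate for single trees in that case. We do not know whether this remains true for $d\ge2$. We also have no counterpart of Proposition 1 for the two-stage estimator. In the range $d<\log^2N$ where it can help, the plain forest loses a factor of at most $C\log(2d)$.

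## A Proofs of Theorems 1-3

### A.1 A general aggregation theorem

**Lemma 2.** *Let $N\ge2$, and let $W,W_1,\dots,W_N$ be i.i.d. with values in $[e^{-L},1]$. Let $\overline W$ be the average of the $W_k$. For $\gamma=\gamma_N$,*

$$E[W^\gamma]\;E[\overline W^{\,-\gamma}]\le1 .$$

*Proof.* Put $U=W^{6\gamma}/E[W^{6\gamma}]$, and define $U_k$ and their average $\overline U$ in the same way. Then $EU=1$, and $U\in[a,b]$ with $a\le1\le b$ and

$$b/a=e^{6\gamma L}\le\sqrt N\le5N/7 .$$

Since $6\gamma\le1$, concavity gives $\overline W^{\,6\gamma}\ge\overline U\,E[W^{6\gamma}]$. It is therefore enough to show that $E[U^{1/6}]\,E[\overline U^{\,-1/6}]\le1$.

For $|p|\le1$, Taylor's formula reads

$$u^p=1+p(u-1)+p(p-1)\int_1^u(u-s)s^{p-2}\,ds .$$

As $s^{p-2}$ lies between $1$ and $s^{-3}$, the integral lies between $(u-1)^2/2$ and $(u-1)^2/(2u)$. For $u\in[a,b]$ it thus lies between $(u-1)^2/(2b)$ and $(u-1)^2/(2a)$. With $\sigma^2=\operatorname{Var}U$, we obtain

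$$E[U^{1/6}]\le1-\frac{5\sigma^2}{72b},\qquad E[\overline U^{\,-1/6}]\le1+\frac{7\sigma^2}{72Na}.$$

The product is at most one because $7/(Na)\le5/b$. □

**Theorem 4.** *Let $L\ge1$, and let $(f_j)$ be a fixed countable family of cpds with values in $[e^{-L},1]$. Apply the construction of section 2.2 to this family, with an arbitrary prior $\pi_1$, a parameter $\gamma\in(0,1]$ and two independent blocks of size $\nu$. Fix $j$ and $\delta\in(0,1)$, and put*

$$R_j=KL(f_j)+\frac{2\log(1/\pi_1(j))}{\gamma\nu}.$$

*(a) $E\,KL(g)\le\nu^{-1}\sum_{i\le\nu}E\,KL(g_i)\le R_j$.*

*(b) If $\gamma\ge1/(18L)$, then $KL(g)\le R_j+108L\log(1/\delta)/\nu$ with probability at least $1-\delta$.*

*(c) If $N\ge2$ and $\gamma=\gamma_N$, then $E\,KL(\widehat F)\le E\,KL(g)$. Moreover, $KL(\widehat F^{\rm val})\le KL(g)+108L\log(2/\delta^3)/\nu$ with probability at least $1-2\delta$.*

*Proof.* (a) Since $g^\gamma$ is the average of the $g_i^\gamma$, concavity of the logarithm gives $KL(g)\le\nu^{-1}\sum_iKL(g_i)$.

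Put $\xi_i=\log(f_j(Z_i)/g_i(Z_i))\in[-L,L]$. Its mean given the past is $KL(g_i)-KL(f_j)$. We have $\pi_{\nu+1}(j)\le1$ and $(1+e^s)/2=e^{s/2}\cosh(s/2)$, so (3) implies

$$\sum_{i\le\nu}\Big(\xi_i+\frac2\gamma\log\cosh\frac{\gamma\xi_i}2\Big)\le\frac2\gamma\log\frac1{\pi_1(j)}.\tag{7}$$

Drop the nonnegative $\log\cosh$ terms and take expectations.

(b) By convexity, $\frac2\gamma\log\cosh(\gamma\xi/2)$ is nondecreasing in $\gamma$. Also $\log\cosh s\ge s^2/3$ for $|s|\le1$. Since $\gamma\ge6\lambda$, the second term in the sum (7) is at least $\lambda\xi_i^2$.

Next, $e^{-s-s^2}\le1-s$ for $|s|\le1/2$. Every random variable $\xi\in[-L,L]$ therefore satisfies

$$E\exp(\lambda E\xi-\lambda\xi-\lambda^2\xi^2)\le e^{\lambda E\xi}(1-\lambda E\xi)\le1.\tag{8}$$

Apply (8) conditionally at each step, and then Markov's inequality. With probability at least $1-\delta$,

$$\sum_i\big(KL(g_i)-KL(f_j)\big)\le\sum_i(\xi_i+\lambda\xi_i^2)+\lambda^{-1}\log(1/\delta).$$

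Now use (7).

(c) Condition on all the data, and put $\zeta=\log(g/\widehat F)\in[-L,L]$. Lemma 2 gives $Ee^{\gamma\zeta(z)}\le1$ for every $z$. By Jensen's inequality $E\zeta(z)\le0$, and integrating in $z$ proves the first claim.

Jensen's inequality also gives $Ee^{6\lambda\zeta(z)}\le1$. Since $e^s\ge1+s+s^2/6$ for $|s|\le1$, we get $E[\lambda\zeta(z)+\lambda^2\zeta(z)^2]\le0$. Given the data, the $V_r$ are thus i.i.d. with nonpositive mean, and $V_r\ge-\nu$.

Put $s=2\log(1/\delta)$. We may assume $s\le\nu$, since otherwise the second claim follows from $\zeta_r\le L$. Then $y=(s-V_1)/2\le\nu$, and

$$\#\{r\le\nu:V_1+2\log r\le s\}=\min(\nu,\lfloor e^y\rfloor)\ge y .$$

Taking expectations gives $\sum_r\Pr(V_r+2\log r\le s)\ge s/2$. By independence,

$$\Pr\big(\min_r(V_r+2\log r)>s\big)\le e^{-s/2}=\delta .$$

Now condition instead on $g$ and the forests, which are independent of the third block. By (8) and a union bound, with probability at least $1-\delta$, all $r$ satisfy

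$$\lambda\nu\big(KL(\widehat F_r)-KL(g)\big)\le V_r+\log(2r^2/\delta).$$

Outside the two exceptional events, the right-hand side is at most $\log(2/\delta^3)$ at the selected index. □

### A.2 Proofs of Theorems 1 and 2

Put $w_m=\gamma\nu\operatorname{pen}(m)\ge x_m\ge0$, and fix a model $m_0$. Then

$$\pi_1(m_0)\ge e^{-2w_{m_0}},\qquad\pi_1[e^{w_m}]=\frac{\sum_me^{-w_m}}{\sum_me^{-2w_m}}\le e^{2w_{m_0}}.$$

Apply Theorem 4 given the first block. We have $R_{m_0}\le KL(\widehat f_{m_0})+4\operatorname{pen}(m_0)$. Parts (a) and (c), together with Lemma 1, give (4). Parts (b) and (c), Lemma 1 and a union bound give Theorem 2, on choosing $m_0$ within $L/n$ of the infimum.

For (5), consider

$$M_i=\pi_i[e^{w_m}]\prod_{s<i}\big(g_s(Z_s)/f^*(Z_s)\big)^\gamma .$$

In passing from $M_i$ to $M_{i+1}$, the term of index $m$ is multiplied by

$$\frac{g_i(Z_i)^\gamma+\widehat f_m(Z_i)^\gamma}{2f^*(Z_i)^\gamma}.$$

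Since $\gamma\le1$, we have $g_i\le\pi_i[\widehat f_m]$, and hence $\sum_yg_i(x,y)\le1$. By Jensen's inequality, the factor above has conditional mean at most one. Therefore $E\log M_i\le\log M_1\le2w_{m_0}$.

Using $\pi_i[w_m]\le\log\pi_i[e^{w_m}]$, then $KL(g_s)\ge0$, part (a) and Lemma 1, we find

$$E\,\pi_i[w_m]\le2w_{m_0}+\gamma\sum_{s\le\nu}E\,KL(g_s)\le\gamma\nu\big(KL(\mathcal F_{m_0})+7\operatorname{pen}(m_0)\big).$$

Averaging over $i$ proves (5), for every $\gamma\in(0,1]$.

Finally let $N=1$, so that $\gamma L\le1$. The inequality $e^s\le1+s+s^2$ for $s\le1$ gives, $P$-almost everywhere,

$$\log g\le\bar\pi[\log\widehat f_m]+\gamma\operatorname{Var}_{\bar\pi}(\log\widehat f_m)\le\bar\pi[\log\widehat f_m]+\gamma\,\bar\pi[\log^2(f^*/\widehat f_m)].$$

We bound the last term as in [1, Lemma 1]. The function $(e^{-u}-1+u)/u^2$ is decreasing, and its value at $L$ is at least $1/(L+2)$. The variable $u=\log(f^*/\widehat f_m)$ satisfies $u\le L$ and $E_Pe^{-u}\le1$, so $E_Pu^2\le(L+2)KL(\widehat f_m)$. Thus $(1-\epsilon)\bar\pi[KL(\widehat f_m)]\le KL(g)$. Part (a) and Lemma 1 finish the proof. □

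### A.3 Proof of Theorem 3(i)

Write $\kappa=\kappa(N)$, $A=d/\log N$ and $\beta=\log(2+A)$, so that $\log N=\kappa\beta$ and $d=A\kappa\beta$. Let $h=\lfloor\kappa/20\rfloor$. Since $t\le n$, we have $L\lesssim\log n$.

If $h<4$, then $d\le80(2+A)^2$, and so $\log(8d)\lesssim\beta$. Corollary 1, applied to the trees with at most $D$ leaves, gives the result.

Suppose now that $h\ge4$. The number of cells obtained from a given cell by at most $h$ cuts is at most

$$2^h\binom{h+d}h\le B:=\big(2e(1+d/h)\big)^h .$$

The function $u\log(2e(1+d/u))$ is increasing, and $1+A\beta\le(2+A)^2$. Using $\beta\ge\log2$, we get

$$\log B\le\frac\kappa{20}\big(\log(40e)+2\beta\big)\le\frac12\log N .$$

Put $N'=\lfloor\sqrt N\rfloor$. Then $N'\ge16$ and $\log(4B)\lesssim\log N'$.

*Skeletons.* A tree with at most $D$ leaves has fewer than $2D$ nodes. Some residue class of depths modulo $h$ therefore contains at most $2D/h$ nodes. Fix such a class for each tree. The cells of these nodes, together with the root, form the *skeleton* of the tree. A skeleton has at most $J=\lfloor1+2D/h\rfloor$ cells, and $J\le\min(D,3D/h)$.

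Every node other than the root has a strict ancestor in the skeleton at distance at most $h$. This has two consequences.

- A skeleton with $j$ cells is described by a plane tree on $j$ nodes, with one of at most $B$ labels on each edge. So there are at most $\sum_{j\le J}(4B)^{j-1}\le(4B)^J$ skeletons.
- The leaves of all trees sharing a skeleton belong to a single list of at most $JB$ cells.

*The two-stage estimator.* Use four blocks of size $\nu=\lfloor n/4\rfloor$, and fit the histograms on the first.

On the second block, for each skeleton, run (3) with $\gamma=1$ and the uniform prior on the trees having that skeleton. There are at most $(4d)^D$ of them. The resulting function $g$ is a convex combination of their histograms. It is therefore a cpd in $\mathcal S(JB)$ with values at least $e^{-L}$.

On the last two blocks, build the forest, or the validated forest, of $N'$ of these functions. Use the parameter $\gamma_{N'}$ and the uniform prior on skeletons. The result involves at most $N'JB\le ND$ cells.

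Apply Lemma 1 to a best tree. Then apply Theorem 4 twice, first within its skeleton and then across skeletons. The expected value of $\Delta$ is at most a constant times

$$\frac1n\Big[tD+D\log(4d)+J\log(4B)\Big(1+\frac L{\log N'}\Big)\Big].$$

For the validated forest, the same bound holds with probability at least $1-\delta$ after adding $CL\log(1/\delta)/n$. Finally, $J\log(4B)\lesssim D\log(8d)$ and $J\log(4B)/\log N'\lesssim D/\kappa$. The displayed quantity is thus at most $C\psi$. □

### A.4 Proof of Theorem 3(ii)

We begin with the geometric construction. Write $[K]=\{1,\dots,K\}$.

**Lemma 3.** *For every integer $K\ge256$ there are integers $r,h\ge1$ satisfying*

$$r\le1+\log d,\qquad h\le\log_2K+2,\qquad h+2\le\max(3,8\kappa(K)),\qquad\frac{h+2}r\le8\kappa(K),$$

*together with distinct points $z_{s,a}$ and points $v_{s,a,a'}$ in $(0,1)^d$, indexed by $s\in[r]$ and $a,a'\in[K]$ with $a<a'$ for the latter, such that:*

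1. *every box containing $z_{s,a}$ and $z_{s,a'}$ contains $v_{s,a,a'}$;*
2. *for each $(a_1,\dots,a_r)\in[K]^r$, some dyadic cell of depth $h$ contains all the points $z_{s,a_s}$ and none of the points $v$.*

*Proof.* *Case $d\ge K$.* Take $h=1$ and $r=\lfloor\log d/\log K\rfloor$. Then $3/r\le6\log K/\log d\le6\kappa(K)$. Index $K^r$ of the axes by the words $j\in[K]^r$. Give $z_{s,a}$ the coordinate $3/4$ on the axes with $j_s=a$, and $1/4$ elsewhere. Let every $v$ equal $(1/4,\dots,1/4)$. The required cell is the upper half of the cube along the axis $(a_1,\dots,a_r)$.

*Case $8\log K\le d<K$.* Put $A=d/\log K\in[8,K)$, $r=1$ and $h=\lceil\log K/\log A\rceil$. Then $h\le2\log K/\log A\le\log K$, and $h+2\le4\log K/\log A\le8\kappa(K)$. Also $\binom dh\ge(d/h)^h\ge A^h\ge K$, so we can choose $K$ distinct sets of $h$ axes. Give $z_{1,a}$ the coordinate $3/4$ on the $a$-th set, and $1/4$ elsewhere. Let $v_{1,a,a'}$ be the coordinatewise minimum of $z_{1,a}$ and $z_{1,a'}$. The required cell takes the upper half along each axis of the $a$-th set. It contains no $v$, because each $v$ has fewer than $h$ coordinates equal to $3/4$.

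*Case $d<8\log K$.* Take $r=1$ and $h=\lceil\log_2K\rceil+1$. Then $h+2\le\frac32\log_2K\le5\log K/\log10\le5\kappa(K)$. Cut the cube into $2^h$ equal slabs along the first axis. Let $z_{1,a}$ be the center of slab $2a-1$, which is the required cell, and let $v_{1,a,a'}$ be the center of slab $2a$. □

All distributions below have a cpd given by a dyadic tree with at most $D$ leaves, so $\Delta=KL\ge0$. Fix an estimator $\widehat f$ in $\mathcal S(S)$, where $S=ND$. We bound its loss from below by each term of the rate in turn.

**Step 1: the term $D(t+\log d)/n$.** This is the usual Fano argument. Cut the cube into $G=\lfloor D/2\rfloor$ dyadic slabs along the first axis. Let $X$ have mass $1/G$ on each slab and be uniform within it. For $0<s\le1/2$, consider two families.

- Put $\tau=\lfloor t/2\rfloor$. In each slab and for each $i\le\tau$, give the labels $2i-1$ and $2i$ the probabilities $(1\pm s)/(2\tau)$, in either order.
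- If $d\ge2$, choose an axis in each slab. Give label 1 the probabilities $(1+s)/2$ and $(1-s)/2$ on the two halves along that axis, and give label 2 the rest.

Each family is indexed by the words of length $\ell$ on $q$ letters, with $(\ell,q)=(G\tau,2)$ or $(G,d)$. Two members have K-L divergence at most $Cs^2$. Their squared Hellinger distance is at least $cs^2$ times their normalized Hamming distance.

The Gilbert-Varshamov bound gives at least $q^{\ell/4}$ words at mutual Hamming distance at least $\ell/8$. Take $s^2=c\,\ell\log q/n$ with $c$ small, which is allowed because $\ell\log q\le n$. Since $\ell\ge128$, Fano's inequality yields a member under which the squared Hellinger loss is at least a constant times $s^2$, with probability at least $1/2$. The K-L loss dominates the squared Hellinger loss. Taking the better of the two families gives $KL(\widehat f)\ge cD(t+\log d)/n$ with probability at least $1/2$.

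**Step 2: hidden atoms.** Cut the cube into $G$ dyadic slabs along the first axis, for a new value of $G$, and halve each slab along that axis. In each right half, place a copy of the configuration of Lemma 3 by rescaling the first coordinate. For each point $z$ of this copy, call its translate in the left half the *guard* of $z$. A box that contains $z$ and meets a slab further to the left must contain the guard of $z$.

A *site* $u$ is a pair formed by a slab and an index $s\in[r]$. There are $U=Gr$ sites, each with $K$ points $z_{u,a}$. Let $\mathcal V_u$ list the $K$ guards and the $\binom K2$ points $v$ of the site, with multiplicity. This list has length $q\le K^2$.

For $\mathbf a\in[K]^U$ and $\varepsilon\le1/(2U)$, define $P_{\mathbf a}$ as follows.

- Each point $z_{u,a_u}$ has mass $\varepsilon$ and label 2.
- Each entry of each list $\mathcal V_u$ has mass $(1-U\varepsilon)/(Uq)$ and label 1.

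By property 2, these labels are given by a dyadic tree with $G(h+2)$ leaves.

For $f\in\mathcal S(S)$, put $W_u=\sum_{v\in\mathcal V_u}f(v,2)$. Call the pair $(u,a)$ *covered* if $f(z_{u,a},2)>W_u$. Since the coefficients of $f$ are nonnegative, a covered pair requires a box that contains $z_{u,a}$ and no point of $\mathcal V_u$. By property 1, a box can play this role for at most one pair per site. Because of the guards, it can do so in only one slab. Hence

$$\text{at most } rS\text{ pairs are covered.}\tag{9}$$

The labels are deterministic, so $KL(f)=E_{P_{\mathbf a}}[-\log f]$, and every site contributes a nonnegative amount. Moreover $-\log f(v,1)\ge f(v,2)$. If $(u,a_u)$ is not covered, site $u$ therefore contributes at least

$$\frac{W_u}{2Uq}+\varepsilon\log\frac1{W_u}\ \ge\ \varepsilon\log\frac1{2Uq\varepsilon},\tag{10}$$

as one sees by minimizing over $W_u$.

Now draw $\mathbf a$ uniformly. Call a site *unseen* if its point with label 2 is absent from the sample. The likelihood does not depend on $a_u$ at an unseen site. At such a site, $a_u$ thus remains uniform given the sample and $\widehat f$.

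**Step 3: the term $D\log n/(n\kappa)$.** Write $\kappa=\kappa(N)$. If $N>n^{\eta/32}$, then $\log n/\kappa\lesssim(t+\log d)/\eta$, and Step 1 suffices. Assume therefore that $N\le n^{\eta/32}$.

Apply Lemma 3 with $K=N^8$. The inequality $\log(2+A)\le4\log(2+A/8)$ gives $\kappa(K)\le32\kappa$, so $h+2\le D$. Take $G=\lfloor D/(h+2)\rfloor$ and $\varepsilon=1/(2n)$. Then

$$U\ge\frac{Dr}{2(h+2)}\ge\frac D{512\kappa},\qquad Uq\le D(1+\log d)N^{16}\le n^{1-\eta/2},$$

so in particular $\varepsilon\le1/(2U)$. We also have

$$\frac{4S}G\le8N(h+2)\le8N(8\log_2N+4)\le N^8=K .$$

Let $H$ count the unseen sites $u$ for which $(u,a_u)$ is not covered. By (9),

$$EH\ge U(1-\varepsilon)^n-\frac{rS}K\ge\frac U2-\frac U4=\frac U4 .$$

Since $H\le U$, it follows that $\Pr(H\ge U/8)\ge1/7$. By (10), there is an $\mathbf a$ such that, with probability at least $1/7$ under $P_{\mathbf a}$,

$$KL(\widehat f)\ge\frac U{16n}\log\frac n{Uq}\ge c\,\eta\,\frac{D\log n}{n\kappa}.$$

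**Step 4: the term $\log n\,\log(1/\delta)/n$.** Apply Lemma 3 with the integer $\max(N^8,2S)$. If this maximum is $N^8$, then $h+2\le D$ as in Step 3. Otherwise $2D>N^7$, so $2S\le D^2$ and $h+2\le2\log_2D+4\le D$.

Keep one index $s$ and only $K=2S$ of its points, and use Step 2 with $G=r=U=1$. Take $\varepsilon=\log(1/(4\delta))/(2n)\le1/2$. The site is unseen with probability $(1-\varepsilon)^n\ge e^{-2n\varepsilon}=4\delta$. On this event, by (9), its pair is not covered with conditional probability at least $1/2$.

We have $q\le4S^2$, and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ because $\delta\le1/8$. By (10), there is an $\mathbf a$ such that, with probability at least $2\delta$,

$$KL(\widehat f)\ge\varepsilon\log\frac n{4S^2\log(1/\delta)}\ge\frac{\eta\log n\,\log(1/\delta)}{6n}.$$

The larger of the bounds in Steps 1 and 3 proves the claim in expectation. The largest of the bounds in Steps 1, 3 and 4 proves the claim in deviation, since each holds with probability greater than $\delta$. □
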